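# Do the Tests Agree? Leave-One-Out AUC Has a Common Maximizer Only for Affine or Logistic Tests

Claude

*Autonomous unpublished manuscript*

## Abstract

Leave-one-out AUC (LOO-AUC) grades a held-out test against the ranking of code candidates produced by other tests. The same number grades the ranking, so each held-out test has a favorite way of weighting the others. We ask when these favorites coincide. They always do if codes come in just two types, correct and incorrect. For arbitrary types we prove a dichotomy: the tests agree, for every set of voting tests and every mixture of candidates, **if and only if their pass probabilities, or their pass log-odds, are affine functions of a single latent variable**. Neither one-dimensionality nor monotonicity is assumed. The affine family is exactly where the proportionality in the LOO-AUC identity survives. The logistic family is exactly where weighted voting loses nothing. Unless the tests are essentially identical, both properties together allow at most three types of code. For logistic tests the agreed weights maximize Pass@$k$ whenever correctness increases with the latent variable. For affine tests they can be arbitrarily close to chance while other weights are nearly perfect.

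## 1 Introduction

Generated programs are often selected by running them on generated tests of unknown quality. Sun et al. (2026) score each test by its LOO-AUC, which measures how well a weighted vote of the remaining tests predicts its outcomes. They prove that the excess of this score over $1/2$ is proportional to the test's discriminative power. Their algorithms ACES-C and ACES-O rest on this identity.

Their model gives all incorrect programs the same pass probabilities. Real candidates range from near misses to programs that barely run. A test that mainly catches near misses may reward a different ranking from a test that mainly catches crashes. In that case, the weights with the best LOO-AUC depend on which test is held out.

*When do all tests agree on the best weighting?* We show that this happens in exactly two situations. Represent each type of code by its vector of pass probabilities. These vectors must lie on a straight line, either as they stand or after taking log-odds. Two points lie on a line of both sorts, so a two-class model cannot tell the situations apart.

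Sufficiency follows from classical facts. For necessity we know only that certain piecewise constant objectives share a maximizer, and we have no formula for that maximizer. The main idea is that, with three types of code, *changing the held-out test has the same effect as changing the mixture of candidates*. Agreement can therefore be iterated, until one weighting is forced to be optimal for two different two-class problems.

We prove the following.

- **A dichotomy.** Tests are unanimous exactly when they are affine or logistic (Theorem 2). There is an exact version for one finite set of voting tests (Theorem 3), and a version for one smooth mixture (Theorem 4).
- **The scope of the LOO-AUC framework.** Each family is characterized by an observable property of the pass matrix (Theorem 5). Apart from a trivial case, the families overlap only for at most three types (Corollary 6).
- **Consequences for selection.** Only logistic agreement is reliable evidence about correctness (Propositions 7 and 9). The plain sum of LOO-AUCs is maximized at the agreed weights, whereas the exact ACES-O objective favors a single test (Proposition 8).

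## 2 Theoretical Foundations

### 2.1 Problem Setup

Each code has a *type* $\theta$ in a measurable space $\Theta$, drawn from a *mixture* $\rho$. A *model* is a finite or countable set of measurable functions $f:\Theta\to(0,1)$, called *kinds*. A code of type $\theta$ passes a test of kind $f$ with probability $f(\theta)$, independently across tests. Correctness is a function $y:\Theta\to\{0,1\}$, and $\pi=\mathbb E\,y$. Sun et al. study the case $|\Theta|=2$.

A *jury* $T$ is a finite set of tests, in which kinds may repeat. A code produces a pattern $X\in\{0,1\}^T$, with law $P_\theta$ given its type. A *score* is a function $s:\{0,1\}^T\to\mathbb R$. A *weighted vote* is a score $s(x)=w\cdot x$ with $w\in\mathbb R^T$, which we identify with $w$. Write
$$\lambda(\theta)=\big(\operatorname{logit}f_t(\theta)\big)_{t\in T}.$$

**Pairwise form.** For independent $X\sim P_\theta$ and $X'\sim P_{\theta'}$, and a bounded function $g$ on $\Theta$, define
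$$D_{\theta\theta'}(s)=\mathbb E\operatorname{sgn}\big(s(X)-s(X')\big),\qquad 
q_g(s)=\frac14\iint\big(g(\theta)-g(\theta')\big)D_{\theta\theta'}(s)\,d\rho(\theta)\,d\rho(\theta').\tag{1}$$

Hold out a test of kind $f$ that is not on the jury, with pass rate $p=\mathbb Ef$. Let $B,B'$ be its outcomes on two independent codes. Since $B(1-B')-B'(1-B)=B-B'$, its population LOO-AUC satisfies
$$q_f(s)=p(1-p)\big(\text{LOO-AUC}_f(s)-\tfrac12\big).$$
This is the quality score used by ACES-C. In the same way, $q_y(s)=\pi(1-\pi)(A(s)-\frac12)$, where $A$ is the true AUC.

**Definition 1 (Unanimity).** A *favorite* of $g$ is a weighted vote that maximizes $|q_g|$ among weighted votes. A *global favorite* is a score that maximizes $|q_g|$ among all scores. A model is

- *unanimous* if, for every jury and every mixture, all kinds have a common favorite;
- *affine* if there is one function $\phi$ with $f=a_f\phi+b_f$ for all kinds $f$;
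- *logistic* if there is one function $\phi$ with $\operatorname{logit}f=a_f\phi+b_f$ for all kinds $f$.

The absolute value accommodates misleading tests, which prefer the reversed ranking.

### 2.2 The Unanimity Dichotomy

**Theorem 2 (Dichotomy).** *A model is unanimous if and only if it is affine or logistic. The same holds with global favorites in place of favorites. In a logistic model, the slope vector $a=(a_{f_t})_{t\in T}$ is a global favorite of every kind under every mixture.*

Appendix A.3 gives the proof. Because the slopes do not depend on the jury, one weight vector optimizes all the LOO-AUCs of a logistic pool at once. With two classes and pass rates $\alpha_j,\beta_j$, it is $a_j=\operatorname{logit}\alpha_j-\operatorname{logit}\beta_j$.

The dichotomy rests on a finite statement that needs no repeated kinds.

**Theorem 3 (One Jury).** *Let $\Theta$ be totally ordered, and fix a jury whose pass probabilities are nondecreasing in $\theta$. Let $g_1,g_2$ be bounded and nondecreasing, with $g_1+g_2$ strictly increasing. Then $g_1$ and $g_2$ have a common favorite under every mixture if and only if at least one of the following holds:*

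1. *the points $(g_1(\theta),g_2(\theta))$ are collinear;*
2. *the map $\theta\mapsto\lambda(\theta)\cdot h$ is monotone for every $h\in\{-1,0,1\}^T$.*

*Mixtures on three types suffice for necessity. The theorem also holds for global favorites, and when weights are required to be non-negative.*

See Appendix A.2. If the model is smooth, a single mixture already forces the dichotomy.

**Theorem 4 (One Mixture).** *Let $\Theta$ be an open interval, let every kind be real-analytic with nowhere vanishing derivative, and fix a mixture with a positive $C^1$ density. All kinds have a common global favorite for every jury if and only if the model is affine or logistic.*

The proof, in Appendix A.4, detects a disagreement of order $N^{-2}$ on juries of about $N$ tests. Section 4 shows that the conclusion can fail for a single discrete mixture.

### 2.3 Separating the Two Families

ACES uses two ingredients: proportional quality scores and weighted voting. Each characterizes one family, with no regularity assumptions.

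**Theorem 5 (Observable Characterizations).** *Fix any mixture $\rho$.*

*(a) There are numbers $\gamma_f$ and $c(T,w)$ with $q_f(w)=\gamma_f\,c(T,w)$ for all kinds, juries and weights if and only if the model is affine $\rho$-almost surely.*

*(b) Every pool of $m\ge2$ tests has weights $w\in\mathbb R^m$ such that, for each $j$, the score $\sum_{t\ne j}w_tx_t$ is a global favorite of test $j$, if and only if the model is logistic $\rho$-almost surely.*

See Appendix A.5. In an affine model, the discriminative power $\delta_f=\mathbb E[f\mid y=1]-\mathbb E[f\mid y=0]$ is proportional to $a_f$. So, unless all these powers vanish, (a) is the relation $q_f\propto\delta_f$ on which ACES-C is based.

**Corollary 6 (At Most Three Types).** *If a model is both affine and logistic, then either all nonconstant kinds equal $f$ or $1-f$ for a single $f$, or the types have at most three distinct vectors of pass probabilities.*

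*Proof.* Take nonconstant kinds $f$ and $G(f)$, where $G(z)=\alpha z+\beta$. For some $a\ne0$ and $b$, every value of $f$ is a zero of $\operatorname{logit}G(z)-a\operatorname{logit}z-b$. If there are four values, Rolle's theorem gives three roots of the quadratic $\alpha z(1-z)-aG(z)(1-G(z))$. It then vanishes identically, so $G(z)=z$ or $G(z)=1-z$. Finally, the value of $f$ determines all other pass probabilities. ∎

Three types can occur, as the kinds $(\frac14,\frac12,\frac34)$ and $(\frac1{10},\frac12,\frac9{10})$ show.

## 3 Consequences for Code Selection

### 3.1 When the Agreed Weights Are Right

**Proposition 7 (Agreement with Correctness).**

*(a) Suppose the model is logistic and $y$ is a nondecreasing function of $\phi$, with $0<\pi<1$. For independent candidates, ranking by $a\cdot x$ maximizes Pass@$k$ for every $k$, among all rules based on the jury's outcomes. Moreover, let $a_f>0$ and $\Delta=\inf\{f(\theta)-f(\theta'):y(\theta)=1,\ y(\theta')=0\}$. Every score $s$ satisfies*
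$$0\le\Delta\,\pi(1-\pi)\big(A(a)-A(s)\big)\le q_f(a)-q_f(s).\tag{2}$$

*(b) Conversely, let $\Theta$ be totally ordered, all kinds strictly increasing, and $y$ nondecreasing and nonconstant. If some kind shares a favorite with $y$ for every jury and mixture, then the model is logistic.*

*Proof.* (a) The posterior law of $\phi$ given $x$ is an exponential tilt of a fixed measure, with parameter $a\cdot x$. Hence $P(y=1\mid x)$ is nondecreasing in $a\cdot x$. The top $k$ candidates therefore minimize the failure probability $\prod_i(1-P(y=1\mid x_i))$.

If $\phi(\theta)>\phi(\theta')$, then $D_{\theta\theta'}(a)\ge D_{\theta\theta'}(s)$ by Lemma 10, and $0\le\Delta(y(\theta)-y(\theta'))\le f(\theta)-f(\theta')$. Substituting in (1) gives (2).

(b) Two types are always logistic. With three or more, the points $(f(\theta),y(\theta))$ are not collinear. So every jury satisfies condition 2 of Theorem 3, and Lemma 11(a) applies to the logits of every pair of kinds. ∎

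With two types, the right-hand inequality in (2) is an equality, which is the LOO-AUC identity in difference form. Thus (2) extends the identity to any number of types as a regret bound.

### 3.2 Which Objective Finds Them

Compare the ACES-O objective $J$ with the plain sum $U$, both on the simplex:
$$J(w)=\sum_jw_j\big(\text{LOO-AUC}_j(w)-\tfrac12\big),\qquad U(w)=\sum_j\text{LOO-AUC}_j(w).$$

**Proposition 8 (Two Objectives).** *Take a pool of at least two logistic tests with positive slopes, scaled so that $\sum_ja_j=1$, and suppose $\phi$ is not almost surely constant. Let $L_j=\text{LOO-AUC}_j(a)-\frac12$.*

*(a) The vector $a$ maximizes $U$. Every maximizer $w$ satisfies $w\cdot x>w\cdot x'$ whenever $a\cdot x>a\cdot x'$ and the patterns $x,x'$ agree on some test.*

*(b) We have $\sup J=\max_jL_j$. If only test $j$ attains this maximum, then $w_j\to1$ along every maximizing sequence.*

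*Proof.* By Theorem 2, $a$ maximizes each term of $U$, so every maximizer of $U$ does too. The conditional probability of passing test $j$ is strictly increasing in $\sum_{t\ne j}a_tx_t$. Lemma 10 now gives (a).

For (b), $J(w)\le\sum_jw_jL_j$. The weights $(1-\varepsilon)e_j+\varepsilon a$ leave the LOO-AUC of test $j$ at $L_j+\frac12$, so their objective tends to $L_j$ as $\varepsilon\to0$. ∎

Once $w_j>1/2$, every code that passes test $j$ outranks every code that fails it. The true AUC is then at most $1-(1-\alpha_j)\beta_j$ however large the pool is, where $\alpha_j,\beta_j$ are that test's pass rates on correct and incorrect code. This concerns the exact objective. The implementation of Sun et al. uses a smooth surrogate and finitely many steps.

## 4 Illustrative Examples

Write $\eta_g(x)=\mathbb E[g(\theta)\mid X=x]$. A kind $g$ prefers to rank patterns by $\eta_g$ (Lemma 10).

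**Disagreement.** Take three equally likely types, kinds $f=(0.1,0.8,0.9)$ and $g=(0.1,0.2,0.9)$, and a jury with one test of each kind.

| Pattern | $\eta_f$ | $\eta_g$ |
|---|---|---|
| passes $f$ only | 0.734 | 0.266 |
| passes $g$ only | 0.555 | 0.445 |

Both kinds order the types identically, and both rank two passes first and two failures last. Yet each wants its own kind to receive the larger weight.

**Agreement on a useless ranking.** Affine tests can agree on nearly worthless weights when correct code is rare.

**Proposition 9.** *For every $\varepsilon>0$ there are an affine three-type model, a jury of $m$ tests and a mixture with the following properties. Every test has $\delta_j>2\sqrt{\ln2/m}$, so Assumption 4 of Sun et al. holds. Every favorite of the tests has $|A-\frac12|<\varepsilon$. Some non-negative weighted vote has $A>1-\varepsilon$.*

*Proof.* Let only type 3 be correct. Put
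$$\phi=(0,\ 1-N^{-3/4},\ 1),\qquad f=\phi/2+\zeta,\qquad g=\phi/2+1/2-\zeta,$$
and use $N$ tests of each kind. Let $u_f,u_g>0$ be the entries of $\lambda(2)-\lambda(1)$. As $\zeta\to0$, $u_f$ diverges while $u_g$ stays bounded. Fix $0<\zeta\le N^{-2}$ with $u_f>Nu_g$.

Give type 1 a fraction $N^{-1/4}$ of the incorrect mass. Then each $\delta_j\ge N^{-1/4}/2$, which exceeds the threshold for large $N$.

There are finitely many rankings, so for small enough $\pi>0$ every favorite maximizes $|D_{21}|$. By Lemma 10 it ranks first by the number of $f$-passes, up to reversal. For types 3 and 2, the difference of these counts has mean $o(\sqrt N)$ and variance asymptotic to $N/2$. The central limit theorem gives $D_{32}\to0$, and hence $A\to\frac12$.

In contrast, the probability of passing every $g$-test tends to 1 for type 3 and to 0 for the other types. Counting $g$-passes gives $A\to1$. ∎

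**An arithmetic exception.** Let $M=2^{10}$. Give two kinds the pass *odds* $(1/M,\,1/2,\,M)$ and $(1/M,\,2,\,M)$. They agree on types 1 and 3 but not on type 2, so the model is neither affine nor logistic. We show that under $\rho\propto(1,32,32)$ they still share a global favorite on every jury.

Write the posterior as proportional to $(\sigma,1,\tau)$. Each observed outcome multiplies $\tau/\sigma$ by $M^{\pm1}$ and decreases $\sigma\tau$. So $\sigma\tau\le1/32$, and either $\tau\ge32\sigma$ or $\sigma\ge32\tau$.

Each kind ranks patterns by $z=(\tau-r\sigma)/(1+\sigma+\tau)$, for its own $r\in[\frac13,3]$. The sign of $z$ does not depend on $r$. If $\tau\ge32\sigma$, then $\sigma\le1/32$ and
$$\frac z{1-z}=\frac{\tau-r\sigma}{1+(1+r)\sigma}\in\Big[\tfrac{29}{36}\tau,\ \tau\Big].$$
On a fixed jury, the ratio of any two values of $\tau$ is a power of 2. Both kinds therefore rank these patterns by $\tau$, breaking ties by $-\sigma$. The case $\sigma\ge32\tau$ is symmetric.

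## 5 Related Work

**Evaluation without labels.** The two-class model is due to Dawid and Skene (1979). Using one conditionally independent view as a noisy label for another goes back to Blum and Mitchell (1998). Menon et al. (2015) show that such noise preserves AUC maximizers. Two-class unanimity follows at once from that result, or from the identity of Sun et al. (2026). Our results determine how far it extends beyond two classes.

**Item response theory.** The logistic family, and the sufficiency of $a\cdot x$ within it, are due to Birnbaum (1968). Junker and Sijtsma (2000) study monotonicity of an item in the unweighted rest score, and Zwitser and Maris (2016) study ordinal sufficiency of the sum score. Cressie and Holland (1983) and Junker and Ellis (1997) give observable characterizations of the Rasch model and of monotone one-dimensional models, respectively.

**Likelihood ratio order.** The closest converses we know are two. Milgrom (1981) derives likelihood ratio order when posteriors are ordered for all priors and *all* increasing functions. Borges and Pfanzagl (1963) derive exponential form from monotone likelihood ratios in repeated samples, and Lemma 11(a) is an elementary case of their idea. Theorem 3 needs only *two* functions, and only a shared maximizer among linear scores. Our two families are the straight lines of the mixture and exponential geometries (Efron, 1975; Amari and Nagaoka, 2000). To our knowledge, the dichotomy is new.

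**Ranking from several labels.** Clémençon et al. (2013) and Uematsu and Lee (2015) study optimal scores for ordered classes, and (1) is a multipartite ranking criterion of that sort. Lukasik et al. (2025) analyze compromises between per-label AUCs. They find a label dictatorship caused by skewed label frequencies. The one in Proposition 8(b) has a different cause: the outer weights are themselves optimized.

## 6 Conclusion

Held-out tests always agree on the best weighting exactly when they are affine or logistic. The affine family explains the proportionality of LOO-AUC scores. The logistic family explains when maximizing them selects correct code.

All statements are about populations, and pass probabilities of exactly 0 or 1 are excluded. One variant remains open. In Theorem 5(b), where each test faces a different jury, we do not know whether favorites under every mixture can replace global favorites under one.

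## A Proofs and Theoretical Details

### A.1 Proof Preliminaries

A score $s$ *follows* a function $\eta$ if there is one sign $\epsilon$ with
$$\operatorname{sgn}(s(x)-s(x'))=\epsilon\operatorname{sgn}(\eta(x)-\eta(x'))\quad\text{whenever }\eta(x)\neq\eta(x').$$
To *flip* a kind is to exchange pass and fail on its tests. Flipping preserves the three properties of models in Definition 1.

**Lemma 10 (Neyman–Pearson).** *A score maximizes $|q_g|$ among all scores if and only if it follows $\eta_g$. It maximizes $|D_{\theta\theta'}|$ if and only if it follows $x\mapsto(\lambda(\theta)-\lambda(\theta'))\cdot x$. In both cases the sign $\epsilon=1$ gives the non-negative value.*

*Proof.* Both quantities have the form $\sum_{x,x'}C(x,x')\operatorname{sgn}(s(x)-s(x'))$. For $q_g$, take $C=\frac14P(x)P(x')(\eta_g(x)-\eta_g(x'))$. For $D_{\theta\theta'}$, take $C=\frac12[P_\theta(x)P_{\theta'}(x')-P_\theta(x')P_{\theta'}(x)]$, which has the sign of $(\lambda(\theta)-\lambda(\theta'))\cdot(x-x')$. The bound $\sum|C|$ is attained exactly as stated. ∎

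**Lemma 11.**

*(a) If $K\subset\mathbb R^2$ is totally ordered and $\xi\mapsto h\cdot\xi$ is monotone on $K$ for every $h\in\mathbb Z^2$, then $K$ is collinear.*

*(b) If every two nonconstant kinds are affinely related or have affinely related logits, then the model is affine or logistic.*

*Proof.* (a) Suppose three points in increasing order have linearly independent increments $u,v$. Then some integer vector $h$ has $h\cdot u>0>h\cdot v$, a contradiction.

(b) Both relations are equivalence relations. Suppose $f$ and $g$ are not affinely related, so their logits are. Any other nonconstant kind fails to be affinely related to at least one of them, so it lies in their logit class. Constant kinds fit both forms. ∎

### A.2 Proof of Theorem 3 (One Jury)

**Lemma 12 (Iterating Agreement).** *Let $g_1,g_2$ be nondecreasing on types $1<2<3$, with increments $d_i=g_i(2)-g_i(1)$ and $e_i=g_i(3)-g_i(2)$ satisfying $d_1e_2\ne d_2e_1$. Let $\mathcal S$ be any class of scores in which $|q_{g_1}|$ and $|q_{g_2}|$ have a common maximizer for every mixture on these types. Then one score maximizes both $|D_{21}|$ and $|D_{32}|$ over $\mathcal S$.*

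*Proof.* The vector $D(s)=(D_{21},D_{32},D_{31})(s)$ takes finitely many values. For $z\in\mathbb R^3$, let $\mathcal M(z)$ be the set of maximizers of $|z\cdot D(s)|$ in $\mathcal S$. For fixed $s$, the condition $s\in\mathcal M(z)$ is preserved under scaling and limits of $z$. By (1),
$$2q_{g_i}(s)=(G_ic)\cdot D(s),\qquad G_i=\operatorname{diag}(d_i,e_i,d_i+e_i),\qquad c=(\rho_1\rho_2,\rho_2\rho_3,\rho_1\rho_3).$$
Every positive $c$ occurs up to scale: take $\rho\propto(1/c_2,1/c_3,1/c_1)$. Hence
$$\mathcal M(G_1c)\cap\mathcal M(G_2c)\neq\emptyset\qquad\text{for all }c\in(0,\infty)^3.\tag{3}$$

*Case 1: some increment vanishes.* By symmetry let $d_1=0$, so that $d_2,e_1>0$. Take $c=(1,\varepsilon,\varepsilon^2)$. As $\varepsilon\to0$, we have $G_1c/\varepsilon\to(0,e_1,0)$ and $G_2c\to(d_2,0,0)$. By finiteness, one score lies in the intersection (3) along a sequence $\varepsilon\to0$. That score has the required property.

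*Case 2: all increments are positive.* Let $R=G_2G_1^{-1}=\operatorname{diag}(r_1,r_2,r_3)$. Then $r_1\ne r_2$, and $r_3$ lies strictly between them.

Call $z$ *regular* if $|z\cdot D(s)|=|z\cdot D(s')|$ implies $D(s)=\pm D(s')$. The irregular vectors lie in finitely many planes. So there is a positive $z$ such that $R^nz$ is regular for every $n\in\mathbb Z$.

For regular vectors, two sets $\mathcal M(\cdot)$ that meet are equal. By (3), $\mathcal M(R^nz)$ therefore does not depend on $n$. As $n\to\pm\infty$, the direction of $R^nz$ tends to the first and second coordinate axes, in some order. Any $s\in\mathcal M(z)$ thus has the required property. ∎

**Step I: Sufficiency.** Under condition 1, both $q_{g_i}$ are multiples of $q_{g_1+g_2}$, so they share a maximizer.

Assume condition 2. For each $h$ such that $\lambda(\cdot)\cdot h$ is nonconstant, choose $\theta>\theta'$ with $(\lambda(\theta)-\lambda(\theta'))\cdot h\ne0$. Let $w\ge0$ be the sum of the chosen vectors $\lambda(\theta)-\lambda(\theta')$.

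By monotonicity, for *every* $\theta>\theta'$ and every $h$, the number $w\cdot h$ has the sign of $(\lambda(\theta)-\lambda(\theta'))\cdot h$ whenever the latter is nonzero. Lemma 10 gives $D_{\theta\theta'}(w)\ge|D_{\theta\theta'}(s)|$ for all $s$. By (1), $w$ is a global favorite of both $g_i$.

**Step II: Finding three types.** Suppose both conditions fail, and choose $h$ so that $\ell=\lambda\cdot h$ is not monotone. Negating $h$ if necessary, there are $\theta_1<\theta_2<\theta_3$ with $\ell(\theta_2)>\max(\ell(\theta_1),\ell(\theta_3))$.

If their points $(g_1,g_2)$ are collinear, pick a type $\theta$ whose point is off that line. By symmetry assume $\theta<\theta_2$. Replace the triple by

- $\{\theta,\theta_2,\theta_3\}$ if $\ell(\theta)<\ell(\theta_2)$;
- $\{\theta,\theta_1,\theta_2\}$ if $\ell(\theta)\ge\ell(\theta_2)$ and $\theta<\theta_1$;
- $\{\theta_1,\theta,\theta_3\}$ otherwise.

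Distinct types have distinct points. We therefore have a noncollinear triple on which $\ell$ has a strict peak or valley. Relabel it $1<2<3$.

**Step III: The contradiction.** The vectors $u=\lambda(2)-\lambda(1)$ and $v=\lambda(3)-\lambda(2)$ are non-negative and satisfy $(u\cdot h)(v\cdot h)<0$. In particular, both are nonzero.

Each class of scores named in the theorem contains $u$ and $v$. By Lemmas 12 and 10, a single score follows both. Hence $(u\cdot h')(v\cdot h')$ has the same sign for all $h'\in\{-1,0,1\}^T$ at which it is nonzero. But it is positive at $h'=(1,\dots,1)$ and negative at $h'=h$. ∎

### A.3 Proof of Theorem 2 (Dichotomy)

**Step I: Sufficiency.** In an affine model, $q_f=a_fq_\phi$, so all kinds share a maximizer. In a logistic model, $\lambda(\theta)-\lambda(\theta')=(\phi(\theta)-\phi(\theta'))a$. Lemma 10 gives $D_{\theta\theta'}(a)\ge|D_{\theta\theta'}(s)|$ whenever $\phi(\theta)>\phi(\theta')$. Each kind is monotone in $\phi$, so (1) yields $|q_f(a)|\ge|q_f(s)|$ for all scores $s$.

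**Step II: Unanimity orders the types.** Fix nonconstant kinds $f,g$. Suppose there are two pairs of types with $f(\theta_i)>f(\theta_i')$ for $i=1,2$, while $g(\theta_1)>g(\theta_1')$ and $g(\theta_2)<g(\theta_2')$. Use the uniform mixture on these types and a jury with $N$ tests of each kind. Let $s_N$ be a common favorite, or a common global favorite.

Every score satisfies $|q_f(s)|\le\frac14\mathbb E|f(\theta)-f(\theta')|$. By the law of large numbers, counting $f$-passes attains this bound in the limit. So $s_N$ does too, which forces
$$D_{\theta_1\theta_1'}(s_N)\,D_{\theta_2\theta_2'}(s_N)\to1.$$
The same argument for $g$ gives the limit $-1$, a contradiction.

Thus, after flipping $g$ if necessary, the points $(f(\theta),g(\theta))$ form a chain in the coordinatewise order. Keep one type for each point, and order the types along the chain.

**Step III: Two possible lines.** Suppose $f$ and $g$ are not affinely related. By Theorem 3, every jury made of these two kinds satisfies condition 2. So every integer combination of $\operatorname{logit}f$ and $\operatorname{logit}g$ is monotone. By Lemma 11(a), the logits are affinely related. Lemma 11(b) completes the proof. ∎

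### A.4 Proof of Theorem 4 (One Mixture)

Sufficiency is part of Theorem 2. By Lemma 11(b), it remains to rule out two kinds that are related in neither way. Flip them so that both increase, and use the first as the coordinate. The kinds are then $\theta$ and $f(\theta)$, with logits $\lambda_1,\lambda_2$. The mixture still has a positive $C^1$ density.

**Step I: Choosing a point.** Put
$$V(\theta)=\theta(1-\theta),\qquad r=\lambda_2'/\lambda_1'>0,\qquad \omega=Vf''/(2f').$$
The analytic functions $r'$ and $\omega$ are not identically zero. So on some interval, $r'\neq0$ and $|\omega|\ge\omega_0>0$.

The value of $r$ is rational at infinitely many points of this interval. Choose such a point $\theta_0$ that is not a fraction with denominator at most $1/\omega_0$, and write $r(\theta_0)=n_1/n_2$. Every open interval of length at least $\omega_0$ then contains a limit of $i-N\theta_0$ along some sequence of integers $i,N$ with $N\to\infty$.

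**Step II: Two patterns.** Take $N+n_1$ tests of the first kind and $n_2$ of the second. Let $x$ and $x'$ pass the same $i$ of the first $N$ tests. On the remaining tests, $x$ passes exactly those of the second kind, and $x'$ exactly those of the first.

The likelihood ratio $L(\theta)=P_\theta(x')/P_\theta(x)=e^{n_1\lambda_1-n_2\lambda_2}$ satisfies $L'(\theta_0)=0\ne L''(\theta_0)$. Taking moments under the posterior given $x$,
$$\eta_g(x')-\eta_g(x)=\operatorname{Cov}(g,L)/\mathbb EL.$$
The posterior density is proportional to $\theta^i(1-\theta)^{N-i}\psi(\theta)$. Here $\psi$ is a fixed positive $C^1$ function, and both $\psi$ and $L\psi$ are integrable.

**Step III: Expanding the covariances.** Let $i-N\theta_0\to\tau$, and put $Z=\theta-\theta_0$ and $v=V(\theta_0)$. Restricting to a compact neighborhood of $\theta_0$ causes exponentially small errors, which we omit. By Laplace's method, $\sqrt N Z$ converges to $\mathcal N(0,v)$ with all moments.

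Let $\chi=(V\psi)'/\psi$. Integration by parts gives, for smooth $G$,
$$N\,\mathbb E[ZG]=\mathbb E\big[(i-N\theta_0+\chi)G+VG'\big].$$
Taking $G=1$ and $G=L$ yields
$$N\,\mathbb EZ\to\tau+\chi(\theta_0),\qquad N\operatorname{Cov}(\theta,L)=\operatorname{Cov}(\chi,L)+\mathbb E[VL'].$$
Since $\operatorname{Var}\chi\to0$ and $\operatorname{Var}L=O(N^{-2})$, we have $\operatorname{Cov}(\chi,L)=o(1/N)$. Also,
$$\mathbb E[VL']=vL''(\theta_0)\,\mathbb EZ+\tfrac12(VL')''(\theta_0)\,\mathbb EZ^2+O(N^{-3/2}).$$
So there is a constant $\tau_0$, independent of $\tau$, with
$$N^2\operatorname{Cov}(\theta,L)\to vL''(\theta_0)\,(\tau-\tau_0).\tag{4}$$

Both $f(\theta)-f'(\theta_0)\theta$ and $L$ are stationary at $\theta_0$. Their covariance is therefore $\frac14f''(\theta_0)L''(\theta_0)\operatorname{Var}(Z^2)+O(N^{-5/2})$. Since $N^2\operatorname{Var}(Z^2)\to2v^2$,
$$N^2\operatorname{Cov}(f,L)\to f'(\theta_0)\,vL''(\theta_0)\,\big(\tau-\tau_0+\omega(\theta_0)\big).\tag{5}$$

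**Step IV: The contradiction.** By Step I we may take $\tau$ strictly between $\tau_0$ and $\tau_0-\omega(\theta_0)$. The limits (4) and (5) then have opposite signs. For large $N$ in the sequence, the two kinds order $x$ and $x'$ oppositely. Both strictly prefer the all-pass pattern to the all-fail pattern. By Lemma 10, they have no common global favorite. ∎

### A.5 Proof of Theorem 5 (Observable Characterizations)

Sufficiency in both parts was shown in Appendix A.3.

**Necessity in (a).** Let $g=z_1f_1+z_2f_2$ be a linear combination of kinds. Take $N$ tests of each kind, with weights $z_1$ and $z_2$. The law of large numbers gives $q_g\to\frac14\mathbb E|g(\theta)-g(\theta')|$. So if $q_g$ vanishes for all juries and weights, $g$ is almost surely constant.

If every $\gamma_f$ is zero, apply this to each kind. Otherwise fix $f_1$ with $\gamma_{f_1}\ne0$ and apply it to $f-(\gamma_f/\gamma_{f_1})f_1$.

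**Necessity in (b).** Fix two kinds. Let $K$ be the support of the law of $(f_1,f_2)$ within $(0,1)^2$. It suffices to show that the coordinatewise logits of $K$ are collinear.

We use posterior consistency in the following form. If a pattern covers $N+O(1)$ tests of each kind and its pass fractions tend to $\xi\in K$, then the posterior of $(f_1,f_2)$ converges weakly to the point mass at $\xi$. This holds because $\xi$ uniquely maximizes the limiting normalized log-likelihood, and each of its neighborhoods has positive mass.

Take the pool with $N$ tests of each kind, its weights $w$, and tests $j_1,j_2$ of the two kinds. By Lemma 10, the leave-one-out score for $j_i$ follows the conditional probability of passing $j_i$, with some sign $\epsilon_i$. Pass to a subsequence on which these signs are constant. After flipping the second kind and negating $w$ as needed, $\epsilon_1=\epsilon_2=1$.

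*The support is a chain.* For $\xi,\xi'\in K$, choose patterns $x,x'$ that agree at $j_1$ and $j_2$, with pass fractions tending to $\xi$ and $\xi'$. For both $i$, the change from $x$ to $x'$ in the conditional probability of passing $j_i$ is zero or has the sign of $w\cdot(x'-x)$. In the limit, $(\xi_1'-\xi_1)(\xi_2'-\xi_2)\ge0$.

*Integer combinations of the logits are monotone.* Fix $h\in\mathbb Z^2$. On $|h_1|+|h_2|$ tests other than $j_1,j_2$, choose patterns $z,z'$ whose likelihood ratio at $\xi$ is $e^{h\cdot\operatorname{logit}\xi}$. For a pattern $x$ on the rest of the pool, put
$$F(x)=P(x,z')/P(x,z).$$
This depends only on the two pass counts of $x$.

Switching $j_i$ from fail to pass multiplies $F$ by the ratio of the conditional odds of passing $j_i$ under $z'$ and under $z$, with the other outcomes fixed. These ratios are all at least 1 or all at most 1, according to the sign of $w\cdot(z'-z)$. So $F$ is monotone in both counts, in the same direction. Fix that direction along a further subsequence.

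At counts $(\lfloor N\xi_1\rfloor,\lfloor N\xi_2\rfloor)$, posterior consistency gives $F\to e^{h\cdot\operatorname{logit}\xi}$. Hence $h\cdot\operatorname{logit}\xi$ is monotone along $K$, and Lemma 11(a) applies. ∎
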